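# Multi-domain Causal Structure Learning without Independent Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghassami, Kiyavash, Huang and Zhang recover the causal order of a linear system from infinitely many domains, assuming that the causal modules are bounded, change independently, and satisfy a faithfulness condition. We remove linearity, independence and faithfulness from this result. The modules may be arbitrarily dependent across domains, provided that they range over compact sets and every combination of them can occur. We determine all orders compatible with the data, give a necessary and sufficient condition for identifying the graph, and show that a greedy algorithm attains it. For linear systems we also determine the minimax number of domains, up to the constant in the exponent. With $p$ variables, log noise variances of spread $\delta$, and overlap $\lambda$ between modules, it is $(2/\lambda)^{\Theta(1/\delta^2)}\log p$. Independent changes are the case $\lambda=1$.

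## 1 Introduction

Suppose two dependent variables are observed in many domains, and no part of their joint distribution stays fixed. Can we still tell the cause from the effect? Conditional independence does not separate $X\to Y$ from $Y\to X$ [SGS00], so the answer has to come from the way the distribution changes.

One line of work assumes that something is invariant: a conditional distribution [PBM16], most of the mechanisms [PvKS22], or the structural functions. In the last case Montagna and Locatello [ML26] identify nonlinear invertible models from two auxiliary domains, under faithfulness and variability conditions. Such results can need very few domains, but they do not apply when everything changes.

A second line assumes that the causal modules change independently. Ghassami et al. [GKHZ18] call this the principle of independent changes (PIC). Their Theorems 1, 3 and 4 treat linear systems with bounded parameters. Under a faithfulness assumption, their Identical Boundaries (IB) indicator separates causal from non-causal orders as the number of domains tends to infinity. Nonparametric methods followed [HZZ+20], as did the causal de Finetti framework [GTSH23, RGH+25]. These works keep statistical independence, and they exclude wrong orders by faithfulness or by assuming dependence in the wrong direction. Some further hypothesis is unavoidable, because a Wishart precision matrix has independent modules in every order [GH02].

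We show that boundedness is such a hypothesis, and that it makes independence unnecessary. There are two contributions.

1. **Identifiability (Theorems 1, 3 and 4).** For compact families of positive densities, we characterize what the *set* of possible domains reveals about the graph. No functional form, invariance, statistical independence or faithfulness is assumed.
2. **Number of domains (Theorems 2, 5 and 6).** For linear systems with dependent modules, we replace the limit in [GKHZ18] by upper and lower bounds of the same form. To our knowledge the rate is new even under PIC.

Our replacement for independence is the classical notion of variation independence [Bar78, EHR83]. Families that have it in both directions are the strong meta Markov models of [DL93], whose connection with odds ratios is developed in [BD14]. Product supports have also been used to identify latent representations [WJ21, AMWB23]. The ideas of inspecting a boundary of the parameter range and of removing sinks one at a time are taken from [GKHZ18].

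Section 2 treats two variables and Section 3 treats networks. As in the theorems of [GKHZ18], the system is causally sufficient and the distribution in each observed domain is known exactly. Proofs are in the appendices.

## 2 Identifying the Causal Direction for Two Variables

We set up notation for any finite set $V$ of variables. Each variable takes values in a separable metric space with a $\sigma$-finite reference measure that is positive on nonempty open sets. Continuous, discrete and vector-valued variables are all allowed. For a joint density $f$, we write $f_S$ for the marginal on $S$ and $f_{j|S}$ for a conditional. The densities that can occur in a domain form a family $\mathcal K=\{f^\theta:\theta\in\Theta\}$.

**Assumption 1** (Bounded changes). *$\Theta$ is a compact metric space. For every $S\subseteq V$, the marginal $f_S^\theta(x_S)$ is positive, finite, and jointly continuous in $(\theta,x_S)$.*

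This holds whenever each module is a positive, bounded, jointly continuous conditional density indexed by a compact metric space, possibly of infinite dimension (Appendix A). A linear system with arbitrary noise distributions is covered through the centered Gaussian densities with the same covariances. It suffices that its coefficients and log variances range over compact sets.

Functions $\phi_1,\dots,\phi_m$ on $\mathcal K$ are *variation independent* if their joint range is the product of their ranges.

**Definition 1** (Principle of Free Changes (PFC)). *The causal modules are variation independent on $\mathcal K$.*

Independent modules have a product support, so PIC implies PFC on the support. PFC puts no restriction on how often each combination occurs. For example, a hidden attribute of the domain may make all modules strongly dependent.

### 2.1 Proposed Approach

Call the direction $X\to Y$ *free* if $f_X$ and $f_{Y|X}$ are variation independent, that is, if $f_Xg_{Y|X}\in\mathcal K$ for all $f,g\in\mathcal K$. Under PFC the causal direction is free. To describe when the other direction is free too, write

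$$f=f_X\,f_Y\,\psi_f,\qquad \psi_f:=\frac{f}{f_Xf_Y}.$$

**Definition 2** (Neutral Pair). *The pair $(X,Y)$ is neutral if $f_X$, $f_Y$ and $\psi_f$ are variation independent on $\mathcal K$.*

A neutral pair is clearly free in both directions. We will see that this is the only obstruction.

#### 2.1.1 Recombination Method

Let $\mathcal D$ be the set of densities in the first $d$ domains. We call the domains *dense* if their parameters $\theta^{(1)},\theta^{(2)},\dots$ are dense in $\Theta$. This holds almost surely for i.i.d. draws from any law with support $\Theta$.

Compare continuous functions by $\operatorname{dist}(g,h)=\sum_n2^{-n}\min\{1,|g(z_n)-h(z_n)|\}$, where $(z_n)$ is a dense sequence. In linear systems the Euclidean distance between regression parameters works equally well. The *Recombination* (RC) indicator is

$$\mathcal T^{RC}_{X\to Y}(\mathcal D):=\max_{f,g\in\mathcal D}\ \min_{h\in\mathcal D}\ \big[\operatorname{dist}(h_X,f_X)+\operatorname{dist}(h_{Y|X},g_{Y|X})\big].\tag{1}$$

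**Theorem 1.** *Under Assumption 1, both directions are free if and only if the pair is neutral. In that case, on $\mathcal K$, the marginal $f_Y$ is a function of $f_{Y|X}$ and $f_X$ is a function of $f_{X|Y}$.*

*If $X\to Y$ is free, the pair is not neutral, and the domains are dense, then as $d\to\infty$, $\mathcal T^{RC}_{X\to Y}(\mathcal D)\to0$ and $\mathcal T^{RC}_{Y\to X}(\mathcal D)$ tends to a positive limit.*

In particular, the direction is identified as soon as one change in the distribution of the cause, under one fixed mechanism, changes the distribution of the effect.

### 2.2 Missing Rectangles Method

To count domains we need a quantitative form of Theorem 1. Consider a linear system whose precision matrix is drawn at random in each domain, and write

$$\operatorname{Cov}(X,Y)^{-1}=\begin{pmatrix}u&-k\\-k&v\end{pmatrix},\qquad s=u-\frac{k^2}{v}=\frac1{\operatorname{Var}X},\qquad t=v-\frac{k^2}{u}=\frac1{\operatorname{Var}Y}.\tag{2}$$

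The modules of $X\to Y$ are $s$ and $(k,v)$. Those of $Y\to X$ are $t$ and $(k,u)$. For $\lambda\in(0,1]$, define the *deficit*

$$\mathcal I_\lambda(s;k,v):=\sup_{I,A}\big[\lambda\,P(s\in I)\,P((k,v)\in A)-P(s\in I,\ (k,v)\in A)\big].$$

Here $I$ is an interval and $A$ is an axis-parallel rectangle, either of which may be empty or unbounded. A positive deficit means that some rectangle has less than $\lambda$ times the mass that independence would give it.

We say that $Z$ has *$(\delta,\tau)$-spread* if $P(Z\le w)\ge\tau$ and $P(Z\ge w+\delta)\ge\tau$ for some $w$.

**Theorem 2.** *For all $\kappa>1$ and $k_0>0$ there are $C,\delta_0>0$ with the following property. Let $\lambda\in(0,1]$ and $\delta\in(0,\delta_0]$. Suppose the matrix in (2) has eigenvalues in $[1/\kappa,\kappa]$, $P(|k|\ge k_0)\ge1/2$, and $\log s$ has $(\delta,\lambda/8)$-spread. Then*

$$\max\{\mathcal I_\lambda(s;k,v),\ \mathcal I_\lambda(t;k,u)\}\ \ge\ (\lambda/2)^{C/\delta^2}.$$

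The bound assumes neither a density nor any amount of mass near the boundary of the support. The *Missing Rectangles* (MR) method selects the direction with the smaller empirical deficit.

### 2.3 Evaluation

We test the hypotheses on three examples that can be computed exactly.

**A system that IB does not resolve.** Let $Y=aX+N$, where $\operatorname{Var}X\sim\mathrm{Unif}[1/2,1]$, $a\sim\mathrm{Unif}[1,2]$ and $\operatorname{Var}N\sim\mathrm{Unif}[1,2]$ are independent. IB compares the regression of $X$ on $Y$ at the two extremes of $\operatorname{Var}Y$, which are the parameter triples $(1/2,1,1)$ and $(1,2,2)$. At both, the coefficient and the residual variance equal $1/3$. Thus the IB indicator tends to zero in the wrong direction, a coincidence that [GKHZ18] excludes by faithfulness. Theorem 1 identifies the direction, and it does so for every joint law of the three parameters with the same support.

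**Boundedness cannot be dropped.** The family of all nondegenerate centered bivariate Gaussians is free in both directions, although $f_Y$ is not a function of $f_{Y|X}$.

**Neutral pairs exist even when every module changes.** Let $f=f_X(x)f_Y(y)(1+a\tanh x\tanh y)$. Here $|a|\le1/2$, and the marginals are centered Gaussians whose variances range separately over $[1,2]$.

## 3 Causal Discovery in Networks of Variables

Let $V=\{1,\dots,p\}$. Every $f\in\mathcal K$ factorizes over a DAG $\mathcal G$, with modules $q_j=f_{j|Pa(j)}$. We omit idle edges: if $i\to j$, then $q_j$ depends on $x_i$ for some $f\in\mathcal K$. An order is *causal* if it is consistent with $\mathcal G$.

**Definition 3** (Free Order). *An order $\pi$ is free if the $p$ conditionals $f_{\pi(n)|\pi(1),\dots,\pi(n-1)}$ are variation independent on $\mathcal K$.*

A free order defines a DAG, in which the parents of a variable are the predecessors on which its conditional depends for some $f$. These are exactly the DAGs that explain $\mathcal K$ under PFC. We call $\mathcal G$ *identifiable* if it is the only one.

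### 3.1 Proposed Approach

A pair $(i,j)$ is *neutral given $R$* if $f_{i|R}$, $f_{j|R}$ and $f_{ij|R}/(f_{i|R}f_{j|R})$ are variation independent. A *neutral swap* exchanges two consecutive variables of an order that are neutral given the variables before them.

An edge $i\to j$ is *reversible* if its endpoints can be exchanged by a neutral swap in some causal order. Since $f_{ij|R}=q_iq_j$ in such an order, neutrality is a condition on these two modules alone. Neutral swaps play the role that covered edge reversals play for Markov equivalence [Chi95].

**Theorem 3.** *Suppose Assumption 1 and PFC hold.*

*(a) The free orders are exactly the orders reachable from a causal order by neutral swaps.*

*(b) The following are equivalent: $\mathcal G$ is identifiable; every free order is causal; no edge is reversible.*

*(c) An edge $i\to j$ is not reversible if, for some value of the module $q_j$, the function $\int q_jq_i\,dx_i$ differs for two values of the module $q_i$.*

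For the linear model $X=B^\top X+N$ with noise variances $\sigma_j^2$, the module of $j$ is $\theta_j=(B_{\cdot j},\sigma_j^2)$, and the criterion is explicit.

**Corollary 1.** *Let $(\theta_1,\dots,\theta_p)$ range over a product of compact sets, with all variances positive. Then $\mathcal G$ fails to be identifiable from the covariances if and only if some edge $i\to j$ is the only directed path from $i$ to $j$ and all of*

$$B_{\cdot i},\qquad\sigma_i^2,\qquad B_{mj}+B_{mi}B_{ij}\ \ (m\ne i),\qquad\sigma_j^2+B_{ij}^2\sigma_i^2$$

*are constant. In particular, $\mathcal G$ is identifiable if the module of every non-sink takes at least two values.*

#### 3.1.1 RC Causal Structure Learning

For $i\in W\subseteq V$, let $\mathcal T^{RC}_{i,W}$ be the indicator (1) with $X=X_{W\setminus i}$ and $Y=X_i$. For an order $\pi$, put $\mathcal T^{RC}_\pi=\sum_{n\ge2}\mathcal T^{RC}_{\pi(n),\{\pi(1),\dots,\pi(n)\}}$. Algorithm 1 avoids the search over all orders and evaluates $O(p^2)$ indicators.

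---

**Algorithm 1** Sink Elimination.

**Input:** Domains $\mathcal D$ and an indicator $\mathcal T$. Set $W=V$ and $\hat\pi=\emptyset$.

**while** $|W|>1$ **do**

- Choose $i\in\arg\min_{j\in W}\mathcal T_{j,W}(\mathcal D)$.
- Put $i$ at the front of $\hat\pi$ and delete it from $W$.

**Output:** $\hat\pi$, with the remaining variable placed at its front.

---

**Theorem 4.** *Suppose Assumption 1 and PFC hold and the domains are dense. Then $\mathcal T^{RC}_\pi(\mathcal D)$ converges as $d\to\infty$, and its limit is zero exactly when $\pi$ is free. For all large $d$, Algorithm 1 with $\mathcal T^{RC}$ outputs a free order. This order is causal whenever $\mathcal G$ is identifiable.*

### 3.2 MR Causal Structure Learning

We now consider linear systems whose parameters are drawn i.i.d. across domains, and we observe the covariance $\Sigma$ of each domain. Fix $\kappa>1$ and $\alpha>0$.

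**Assumption 2.**

1. *The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.*
2. *Every edge satisfies $P(|B_{ij}|\ge\alpha)\ge1/2$.*
3. *For every non-sink $i$, $\log\sigma_i^2$ has $(\delta,1/4)$-spread.*
4. *(Overlap.) For every $j$ and all measurable $A,A'$,*
$$P(\theta_j\in A,\ \theta_{-j}\in A')\ge\lambda\,P(\theta_j\in A)\,P(\theta_{-j}\in A').$$

Overlap with $\lambda=1$ is PIC. Smaller values allow confounded changes. For instance, the modules may be independent given a hidden variable $Z$, with $P(\theta_j\in\cdot\mid Z)\ge\lambda P(\theta_j\in\cdot)$. Dependence among the parameters of one module is unrestricted.

Let $D=2\kappa^2/\alpha^2$ and $H^W=(\Sigma_{WW})^{-1}$. Let $\sigma^2_{j|R}$ be the residual variance of the regression of $X_j$ on $X_R$. Writing $\hat{\mathcal I}_\lambda$ for the deficit under the empirical law of the domains, define

$$\mathcal T^{MR}_{i,W}(\mathcal D):=\max_{j\in W\setminus i}\ \ \max_{R\subseteq W\setminus\{i,j\},\ |R|\le2D^2+4D}\ \hat{\mathcal I}_\lambda\big(1/\sigma^2_{j|R};\,-H^W_{ij},\,H^W_{ii}\big).$$

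**Theorem 5.** *There are $C,\delta_0>0$, depending only on $\kappa$ and $\alpha$, such that the following holds under Assumption 2 for $\delta\le\delta_0$ and $\rho\le1/10$. If*

$$d\ \ge\ (2/\lambda)^{C/\delta^2}\log(p/\rho),$$

*then with probability at least $1-\rho$, Algorithm 1 with $\mathcal T^{MR}$ outputs a causal order, and regression along this order recovers $\mathcal G$. For fixed $\kappa$ and $\alpha$, the running time is polynomial in $p$ and $d$.*

### 3.3 Evaluation

We evaluate MR against the best possible method. The next theorem shows that the form of the bound cannot be improved in any of $p$, $\rho$, $\delta$ or $\lambda$.

**Theorem 6.** *Let $\kappa\ge4$ and $\alpha\le1/4$. There are absolute constants $c,\delta_0>0$ such that the following holds for $p\ge2$, $\lambda\in(0,1]$, $\delta\le\delta_0$ and $\rho\le1/10$. Any method that finds a causal order with probability at least $1-\rho$ in every Gaussian system satisfying Assumption 2 requires*

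$$d\ \ge\ (2/\lambda)^{c/\delta^2}\log(p/\rho).$$

Thus the small numbers of domains that suffice in the simulations of [GKHZ18] cannot be guaranteed for all bounded systems, even under PIC. Dependence between modules affects only the base of the exponential.

## 4 Conclusion

For bounded modules, the set of possible domains determines the causal order up to neutral swaps, whatever the frequencies with which the domains occur. In linear systems, $(2/\lambda)^{\Theta(1/\delta^2)}\log p$ domains are necessary and sufficient. We have not determined the constant in the exponent, a rate for nonlinear systems, or the number of samples needed within each domain.

# Appendices

## A Proof of Theorem 1

If the pair is neutral, then $f_{Y|X}=f_Y\psi_f$ and $f_{X|Y}=f_X\psi_f$ show that both directions are free.

Conversely, suppose both are free. Fix a point $(x_0,y_0)$ and divide $\mathcal K$ into classes according to the odds ratio function

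$$\frac{f(x,y)f(x_0,y_0)}{f(x,y_0)f(x_0,y)}.$$

Either conditional of $f$ determines its class. Two densities in one class have a quotient of the form $a(x)b(y)$, with $a,b$ positive and continuous.

Each class $\mathcal C$ corresponds to a closed subset of $\Theta$. Hence some $f^*\in\mathcal C$ minimizes $f_{Y|X}(y_0|x_0)$ over $\mathcal C$. Write $Q=f^*_{Y|X}$.

**Step 1: every $g\in\mathcal K$ with $g_{Y|X}=Q$ has $g_Y=f^*_Y$.** Put $h=g_Y/f^*_Y$. Since $Y\to X$ is free, both $g_Yf^*_{X|Y}=hf^*$ and $f^*_Yg_{X|Y}=g/h$ belong to $\mathcal C$. By minimality, their conditionals satisfy

$$\frac{Q(y_0|x_0)\,h(y_0)}{\int Q(y|x_0)h(y)\,dy}\ge Q(y_0|x_0),\qquad\frac{Q(y_0|x_0)\,h(y_0)^{-1}}{\int Q(y|x_0)h(y)^{-1}\,dy}\ge Q(y_0|x_0).$$

Multiplying gives $\int Qh\cdot\int Qh^{-1}\le1$. This forces equality in the Cauchy–Schwarz inequality, so $h$ is constant almost everywhere. By continuity and normalization, $h\equiv1$.

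**Step 2: members of $\mathcal C$ with the same two marginals are equal.** This is classical (see [Csi75]); we include a proof. Let $f=g\,a(x)b(y)$ and $f_X=g_X$, so that $f_{Y|X}\propto b\,g_{Y|X}$. If $b$ is constant, then $f=g$.

Otherwise take $w$ strictly between two values of $b$, and let $A=\{b>w\}$. Both $A$ and its complement have positive measure. For every $x$, the conditional odds of $A$ are strictly larger under $f$ than under $g$. Integrating against the common marginal of $X$ gives $f_Y\ne g_Y$.

**Step 3: $f_{Y|X}$ determines $f_Y$.** Let $f\in\mathcal C$ and $\tilde f=f^*_Yf_{X|Y}\in\mathcal C$. Since $X\to Y$ is free, $\tilde f_XQ\in\mathcal C$. By Step 1 it has the same marginals as $\tilde f$, so by Step 2 it equals $\tilde f$. Therefore

$$f(x,y)=\tilde f_X(x)\,Q(y|x)\,\frac{f_Y(y)}{f^*_Y(y)},\qquad\text{and hence}\qquad f_Y(y)\propto\frac{f_{Y|X}(y|x_0)\,f^*_Y(y)}{Q(y|x_0)}.$$

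The conditional $f_{Y|X}$ also determines $\mathcal C$, so it determines $f_Y$. By symmetry, $f_{X|Y}$ determines $f_X$.

**Step 4: the pair is neutral.** By Step 3, either conditional determines $\psi_f=f_{Y|X}/f_Y=f_{X|Y}/f_X$. Take $f^1,f^2,f^3\in\mathcal K$. The member $g=f^2_Yf^3_{X|Y}$ has $g_Y=f^2_Y$ and $\psi_g=\psi_{f^3}$. The member $f^1_Xg_{Y|X}$ keeps these two values and has $X$-marginal $f^1_X$. This proves neutrality.

**Convergence.** The bracket in (1) is uniformly continuous on $\Theta^3$. For dense domains, $\{\theta^{(1)},\dots,\theta^{(d)}\}$ converges to $\Theta$ in Hausdorff distance. So (1) converges to the same max–min taken over $\mathcal K$. By compactness, this limit vanishes exactly when the direction is free. ∎

**The sufficient condition for Assumption 1.** Suppose the modules are positive, bounded and jointly continuous. Integration in reverse causal order shows that $\prod_{j\notin S}q_j$ is a probability density in $x_{V\setminus S}$. By Scheffé's lemma it is $L^1$-continuous in $(\theta,x_S)$. Integrating the bounded continuous function $\prod_{j\in S}q_j$ against it gives a positive, finite, jointly continuous $f_S$.

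## B Proof of Theorem 2

Locally, the map between the two parametrizations is close to a reflection. If both deficits are small, applying it repeatedly forces tails at least as heavy as Gaussian ones, which contradicts boundedness. The recursion is in the spirit of the classical doubling arguments of Kac, Bernstein and Fernique.

Let $\Lambda=\log(2/\lambda)$, and let $\varepsilon$ be the larger deficit. Suppose $\varepsilon<e^{-C^*\Lambda/\delta^2}$ for a large constant $C^*$. All other constants depend only on $\kappa$ and $k_0$, and not on $C^*$. We take $\delta_0$ small in terms of them.

**Coordinates.** Put $(\xi,\eta,\xi',\eta')=(\log s,\log v,\log t,\log u)$. All four lie in $[-\log\kappa,\log\kappa]$, and $|k|\le\kappa$. With $g_k(w)=\log(e^w+k^2)$, equation (2) gives

$$\xi'=\xi+2\eta-g_k(\xi+\eta),\qquad\eta'=g_k(\xi+\eta)-\eta.\tag{3}$$

We have $\xi'+\eta'=\xi+\eta$, and (3) also holds with primed and unprimed variables exchanged. For $k\ne0$, $\xi'$ increases in both arguments, while $\eta'$ increases in $\xi$ and decreases in $\eta$. There is $\gamma>0$ such that for $|w|\le2\log\kappa$ and $k_0\le|k|\le\kappa$,

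$$\gamma\le g_k'\le1-\gamma,\qquad|g_k''|\le1,\qquad|\partial_kg_k|\le C.$$

**Costs.** For a bounded random variable $Z$, define

$$L_Z(a)=-\log\max_w\min\{\tfrac12,\ P(Z\le w),\ P(Z\ge w+a)\}.$$

The maximum is attained by upper semicontinuity. The function $L_Z$ is nondecreasing and equals $\log2$ for $a\le0$.

Suppose $a\ge0$ and $L_Z(a)<\infty$. Then an optimal interval $[w,w+a]$ lies between the extreme values of $Z$. It can be chosen to contain any given median, by sliding it until an endpoint reaches that median.

**Step 1: localization.** Put $\tau=\lambda/64$ and

$$I=\big[\min\{w:P(\xi\le w)\ge\tau\},\ \max\{w:P(\xi\ge w)\ge\tau\}\big].$$

Define $I'$ in the same way from $\xi'$, and let $\Delta=\max\{|I|,|I'|\}\ge\delta$. The spread hypothesis is not used again, so by symmetry we may assume $\Delta=|I|$. Then $L_\xi(\Delta)\le6\Lambda$. The event $G=\{\xi\in I,\ \xi'\in I'\}$ has probability at least $15/16$.

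Partition $\{k_0\le|k|\le\kappa\}$ into $N\le C/\delta^2$ intervals of length at most $\delta^2$. Call such an interval $J$ *good* if $P(k\in J)\ge1/(8N)$ and $P(G\mid k\in J)>1/2$. Each condition discards mass at most $1/8$, so the good intervals have total mass at least $1/4$.

Write $Z|J$ for $Z$ conditioned on $k\in J$. With $J$ ranging over good intervals,

$$L_Z(a)\le L_{Z|J}(a)+\log(8N),\qquad L_Z(a)\le\max_JL_{Z|J}(a)+\log8.\tag{4}$$

The first bound is immediate. For the second, let $w$ be a median of the optimal left endpoints $w_J$, weighted by $P(k\in J)$. The good intervals with $w_J\le w$ have mass at least $1/8$, and so do those with $w_J\ge w$. They supply the lower and upper tails, respectively.

For each good $J$, fix one outcome $(\xi_J,\eta_J,\xi'_J,\eta'_J,k_J)$ in $G\cap\{k\in J\}$. Equation (2) gives

$$u/s=v/t=\tfrac12\Big(1+\sqrt{1+4k^2/(st)}\Big),$$

so $\eta$ and $\eta'$ are Lipschitz functions of $(\xi,\xi',k)$. Since $P(G\mid k\in J)>1/2$, the medians of $\eta|J$ and $\eta'|J$ lie within $C\Delta$ of $\eta_J$ and $\eta'_J$. The medians of $\xi$ and $\xi'$ lie in $I$ and $I'$, hence within $\Delta$ of $\xi_J$ and $\xi'_J$. Put

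$$c_J=1-g'_{k_J}(\xi_J+\eta_J)\in[\gamma,1-\gamma].$$

This number is the same for the two directions.

**Step 2: propagation.** Let $J$ be good, let $a,b\ge0$, and suppose

$$L:=L_\xi(a)+L_{\eta|J}(b)\le\frac{C^*\Lambda}{2\delta^2}.\tag{5}$$

Choose optimal intervals for $\xi$ and $\eta|J$ that contain medians, and let $w$ be the sum of their left endpoints. Each combination of a tail of $\xi$ with a tail of $\eta$ has probability, given $k\in J$, at least

$$\lambda e^{-L}-8N\varepsilon\ \ge\ e^{-L-\Lambda}.$$

The inequality holds because $C^*$ is large.

Apply the monotonicity in (3) at the four corners, and replace $g_k$ by $g=g_{k_J}$, at an error of $O(\delta^2)$. This yields

$$L_{\xi'|J}(a'-C\delta^2)\le L+\Lambda,\qquad L_{\eta'|J}(b'-C\delta^2)\le L+\Lambda,\tag{6}$$

where

$$a'=a+2b-g(w+a+b)+g(w),\qquad b'=b+g(w+a)-g(w+b).$$

The bounds on $g'$ give

$$\min\{a',b'\}\ge\gamma(a+b),\qquad a'+b'\ge a+b+2\gamma b.\tag{7}$$

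By Step 1, $|g'-(1-c_J)|\le a+b+C\Delta$ on $[w,w+a+b]$. Hence, with $E=(a+b)(a+b+C\Delta)$,

$$a'\ge c_Ja+(1+c_J)b-E,\qquad b'\ge(1-c_J)a+c_Jb-E.\tag{8}$$

All of this also holds in the reverse direction. Every application below has $L\le C\Lambda/\delta^2$, so (5) holds when $C^*$ is large enough.

**Step 3: the cost grows quadratically.** Put $\bar c_J=\sqrt{1-c_J^2}$ and $\omega_J=(1-c_J)/\bar c_J\in[\gamma,1]$. Define

$$F(r)=\max_{J\text{ good}}\ \max\{L_\xi(r),\ L_{\xi'}(r),\ L_{\eta|J}(\omega_Jr),\ L_{\eta'|J}(\omega_Jr)\}.$$

Apply (6), (7) and the second bound in (4) with $(a,b)=(\Delta,0)$. Then apply them in reverse with $(a,b)=(\gamma\Delta/2,0)$. This gives $F(r_0)\le C\Lambda$ for $r_0=\gamma^2\Delta/4$.

Now let $r\ge r_0$, so that $\delta\le\Delta\le Cr$. By (8):

- the choice $(a,b)=(c_Jr,\ \omega_J\bar c_Jr)$ gives $a'\ge r-Cr^2$;
- the choice $(a,b)=(\bar c_Jr,\ \omega_Jc_Jr)$ gives $b'\ge\omega_Jr-Cr^2$.

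Using both directions and (4), we obtain a constant $C_0$ such that, subject to (5),

$$F(r-C_0r^2)\le\max_J\,[F(c_Jr)+F(\bar c_Jr)]+4\Lambda.$$

If $4C_0r\le1$, then $\tilde r=r(1+4C_0r)$ satisfies $\tilde r-C_0\tilde r^2\ge r$. Therefore

$$F(r)\le\max_J\,[F(c_J\tilde r)+F(\bar c_J\tilde r)]+4\Lambda.\tag{9}$$

Both $c_J$ and $\bar c_J$ lie in $[\gamma,q]$, where $q=\sqrt{1-\gamma^2}$. Let $q'=(1+q)/2$, and fix a constant $r_1\in(0,1/(4C_0)]$ with $q(1+4C_0r_1)^3\le q'$. Let $M=12C_0/(1-q')$ and $\phi(r)=r^2+Mr^3$.

For $r\le r_1$, the two arguments on the right of (9) lie in $[\gamma r,q'r]$. Since $c_J^3+\bar c_J^3\le q$,

$$\phi(c_J\tilde r)+\phi(\bar c_J\tilde r)\le\tilde r^2+Mq\tilde r^3\le r^2+(12C_0+Mq')r^3=\phi(r).$$

It follows that

$$F(r)+4\Lambda\le\big(F(r_0)+4\Lambda\big)\,\frac{\phi(r)}{\phi(\gamma r_0)}\qquad\text{for }\gamma r_0\le r\le r_1.$$

Indeed, this holds for $r\le r_0$ by monotonicity, and (9) extends it from $r\le r_0/q'^{\,n}$ to $r\le r_0/q'^{\,n+1}$. The induction hypothesis guarantees (5) at each step. Thus $F(r_1)\le C\Lambda/\delta^2$. If $r_1\le r_0$, the same bound follows directly from monotonicity.

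**Step 4: leaving the bounded range.** Fix a good $J$ and start from $(a,b)=(r_1,\gamma r_1/2)$, for which $L\le2F(r_1)$. Apply (6) and the first bound in (4) repeatedly, alternating directions.

By (7), for small $\delta$, both widths stay at least $\gamma r_1/2$, and their sum grows by at least $\gamma^2r_1/2$ at each step. The cost $L$ is replaced by at most $2L+2\Lambda+\log(8N)$. After a bounded number of steps, $a+b>4\log\kappa$ while $L\le C\Lambda/\delta^2$. This is impossible, because a width of finite cost is at most $2\log\kappa$. ∎

## C Proofs of Theorem 3 and Corollary 1

Say that $i$ is *removable* from $W$ if $f_{i|W\setminus i}$ and $f_{W\setminus i}$ are variation independent. The marginal on an initial segment of an order carries the same information as the list of conditionals in that segment. By induction, an order is therefore free exactly when each variable is removable from the initial segment that it ends.

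**Lemma 1.** *If distinct $i$ and $j$ are both removable from $W$, and $R=W\setminus\{i,j\}$, then:*

1. *$f_{j|R}$ is a function of $f_{j|R\cup i}$, and $f_{i|R}$ is a function of $f_{i|R\cup j}$;*
2. *$(i,j)$ is neutral given $R$;*
3. *$j$ is removable from $W\setminus i$, and $i$ is removable from $W\setminus j$.*

*Proof.* The conditional $f_{i|R}$ is a function of $f_{W\setminus j}$, so it is variation independent of $f_{j|R\cup i}$. The same holds with $i$ and $j$ exchanged. Hence, for each fixed $x_R$, the family $\{f_{ij|R}(\cdot,\cdot\,|x_R)\}$ is free in both directions. It also satisfies Assumption 1. Applying Theorem 1 at every $x_R$ proves part 1.

Step 4 of Appendix A uses only part 1 and the two variation independence statements. Applied to the conditionals given $X_R$, as whole functions, it proves part 2.

Finally, $f_{j|R}$ is a function of $f_{j|W\setminus j}$, and $f_R$ is a function of $f_{W\setminus j}$. So they are variation independent. Together with symmetry, this proves part 3. ∎

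**Lemma 2.** *Let $\pi$ be a free order of $W$, and let $j$ be removable from $W$. Then $j$ can be moved to the end of $\pi$ by neutral swaps through free orders. In particular, $W\setminus j$ has a free order.*

*Proof.* Let $W_n$ be the initial segments of $\pi$, and let $j=\pi(m)$. Apply Lemma 1 to $j$ and $\pi(n)$ in $W_n$, for $n=|W|,\dots,m+1$ in turn. At each stage $j$ is removable from $W_{n-1}$, $\pi(n)$ is removable from $W_n\setminus j$, and the pair is neutral given $W_{n-1}\setminus j$. These are exactly the conditions needed to move $j$ to the right, one position at a time. ∎

**Part (a).** Let $\pi$ be causal, and hence free, and let $\pi'$ be free. By Lemma 2, the last variable of $\pi'$ can be moved to the end of $\pi$ by neutral swaps. Induction on the remaining variables transforms $\pi$ into $\pi'$.

Conversely, consider a neutral swap of $(i,j)$ in a free order, with preceding set $R$. The block $f_{ij|R}$ and the other $p-2$ conditionals are variation independent, and the swap leaves them unchanged. Within the block, neutrality makes $f_{j|R}$ and $f_{i|R\cup j}$ variation independent. So the new order is free.

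**Part (b).** Suppose no edge is reversible. Then a neutral swap in a causal order exchanges variables that are not joined by an edge, and gives another causal order. By (a), every free order is causal. This in turn implies identifiability, since every causal order defines $\mathcal G$.

If $i\to j$ is reversible, then some free order has $j$ before $i$. Its DAG differs from $\mathcal G$.

**Part (c).** If $i\to j$ is reversible, the orders before and after the swap are free. So $i$ and $j$ are both removable from $R\cup\{i,j\}$. By Lemma 1, $f_{j|R}=\int q_jq_i\,dx_i$ is a function of $q_j$ alone. ∎

**Proof of Corollary 1.** The endpoints of $i\to j$ are consecutive in some causal order exactly when there is no other directed path from $i$ to $j$. For the nontrivial direction, list the other ancestors of $j$ first.

In such an order, the regression of $X_j$ on the preceding set $R$ has coefficients $B_{Rj}+B_{Ri}B_{ij}$ and residual variance $\sigma_j^2+B_{ij}^2\sigma_i^2$. So the stated condition says that $f_{i|R}$ and $f_{j|R}$ are constant, which implies neutrality.

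Conversely, let the edge be reversible, and fix $\theta_j$ with $B_{ij}\ne0$. The regression above is then an injective function of $\theta_i$. By Theorem 3(c), $\theta_i$ is constant. In the swapped order, the coefficient of $X_j$ in the regression of $X_i$ is nonzero whenever $B_{ij}\neq0$. The same argument therefore shows that $f_{j|R}$ is constant. Theorem 3(b) completes the proof. ∎

## D Proof of Theorem 4

By the convergence argument in Appendix A, each $\mathcal T^{RC}_{i,W}$ converges, and its limit is zero exactly when $i$ is removable from $W$. This proves the first claim.

There are finitely many pairs $(i,W)$. So for all large $d$, the algorithm selects a removable variable whenever one exists. The set $V$ has a free order, and by Lemma 2 this property survives the deletion of any removable variable. Hence a removable variable exists in every round, and the output is free. Theorem 3(b) gives the last claim. ∎

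## E Proof of Theorem 5

Call $W$ *ancestral* if it contains the parents of its members. For such $W$,

$$H^W=\sum_{m\in W}\sigma_m^{-2}(e_m-B_{\cdot m})(e_m-B_{\cdot m})^\top.\tag{10}$$

By interlacing, every principal submatrix of $H^W$ has eigenvalues in $[1/\kappa,\kappa]$, and each $\sigma_m^2$ lies in that interval. By (10), each row and each column of $B$ then has squared norm at most $\kappa^2$. Taking expectations shows that all in-degrees and out-degrees are at most $D$. So a vertex has at most $D^2+2D$ parents, children and co-parents in total.

**Sinks.** Let $i$ be a sink of an ancestral set $W$. Then $(-H^W_{ij},H^W_{ii})$ is a function of $\theta_i$. Since $W\setminus i$ is ancestral, each $\sigma^2_{j|R}$ in the indicator is a function of $\theta_{-i}$. By overlap, all the corresponding population deficits are zero.

**Non-sinks.** Let $i$ have a child in $W$. Fix a causal order and let $j$ be the last child of $i$ in $W$. Let $U$ consist of the members of $W$ up to and including $j$. Then $U$ is ancestral, $j$ is a sink of $U$, and $U$ contains all children of $i$ in $W$.

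Use notation (2) for the $\{i,j\}$ block of $H^U$. By (10),

$$u=H^W_{ii},\qquad k=-H^W_{ij}=B_{ij}/\sigma_j^2,\qquad v=\sigma_j^{-2},$$

$$s=\sigma_i^{-2}+Z,\qquad\text{where }Z=\sum_{m\in U\setminus\{i,j\}}B_{im}^2/\sigma_m^2.$$

Here $s$ is a function of $\theta_{-j}$ and $(k,v)$ is a function of $\theta_j$. So $\mathcal I_\lambda(s;k,v)=0$. Also $P(|k|\ge\alpha/\kappa)\ge1/2$.

Choose $w\ge1/\kappa$ such that $\{\sigma_i^{-2}\le w\}$ and $\{\sigma_i^{-2}\ge we^\delta\}$ each have probability at least $1/4$. Let $z$ be a median of $Z$, which is a function of $\theta_{-i}$. By overlap, $\{s\le w+z\}$ and $\{s\ge we^\delta+z\}$ each have probability at least $\lambda/8$. Since $s\le\kappa$, it follows that $\log s$ has $(\delta/\kappa^2,\lambda/8)$-spread. Theorem 2 now gives

$$\mathcal I_\lambda(t;k,u)\ge\varepsilon_0:=(\lambda/2)^{C/\delta^2}.$$

By the Schur complement formula, $t=1/\sigma^2_{j|U\setminus\{i,j\}}$. This regression involves only indices at which row $i$ or row $j$ of $H^U$ is nonzero. These are parents, children or co-parents of $i$ or $j$. So $t=1/\sigma^2_{j|R}$ for a nonrandom set $R$ allowed in the indicator.

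**Concentration.** We use the Vapnik–Chervonenkis bound [VC71] in the following form. For $d$ i.i.d. points in $\mathbb R^3$ with $d\ge C\varepsilon^{-2}\log(2/(\varepsilon\rho'))$, the empirical probabilities of all axis-parallel boxes are within $\varepsilon$ of the true ones, with probability at least $1-\rho'$. On that event $|\hat{\mathcal I}_\lambda-\mathcal I_\lambda|\le3\varepsilon$.

For ancestral $W$, each triple in the indicator is determined by $i$, $j$, $R$ and the set of children of $i$ in $W$. So there are at most $p^C$ triples in total. Take $\varepsilon=\varepsilon_0/7$ and $\rho'=\rho/(2p^C)$. With probability at least $1-\rho/2$, simultaneously for all ancestral $W$, sinks score at most $3\varepsilon_0/7$ and non-sinks score at least $4\varepsilon_0/7$. The algorithm then removes a sink in every round, and $W$ stays ancestral.

Regression along a causal order returns $B$ in each domain. The union of the supports of these matrices misses an edge with probability at most $p^22^{-d}\le\rho/2$. Each empirical deficit is a maximum over $O(d^6)$ boxes, which gives the running time. ∎

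## F Proof of Theorem 6

We construct two laws for one pair of variables. They have opposite causal directions and are very close in total variation.

Let $H_0$ be the matrix (2) with $u=v=4/3$ and $k=2/3$. It corresponds to unit variances and correlation $1/2$. Let $\mu$ be the Wishart law with $n$ degrees of freedom and mean $H_0$. Under $\mu$, $s$ is independent of $(k,v)$, $t$ is independent of $(k,u)$, and both $ns$ and $nt$ have the $\chi^2_{n-1}$ law [Mui82, Theorem 3.2.10].

Let

$$E_\to=\{|s-1|\le h,\ |k-2/3|\le h,\ |v-4/3|\le h\},$$

and define $E_\leftarrow$ in the same way with $(t,k,u)$. Fix $h>0$ so small that on each event the eigenvalues lie in $[1/4,4]$ and the corresponding edge coefficient is at least $1/4$.

The law $\mu_\to=\mu(\cdot\mid E_\to)$ has independent modules for $X\to Y$, and $\mu_\leftarrow=\mu(\cdot\mid E_\leftarrow)$ has independent modules for $Y\to X$. A matrix $H\sim\mu$ is an average of $n$ independent Gaussian outer products. So Bernstein's inequality gives

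$$\operatorname{TV}(\mu_\to,\mu_\leftarrow)\le\mu(E_\to^c)+\mu(E_\leftarrow^c)\le\varepsilon:=Ce^{-cn}.$$

Let $\lambda_0$ be a small absolute constant.

**Case $\lambda>\lambda_0$.** Take $n=\lfloor\delta^{-2}\rfloor$, $\nu_\to=\mu_\to$ and $\nu_\leftarrow=\mu_\leftarrow$. The variable $\sqrt n\log s$ converges in law to $N(0,2)$, whose tails beyond $\pm1/2$ each have mass above $1/3$. The same holds for $t$. So the spread condition holds for small $\delta$.

**Case $\lambda\le\lambda_0$.** Take $n=\lfloor\log(1/(8\lambda))/(4\delta^2)\rfloor$ and

$$A_\pm=E_\to\cap E_\leftarrow\cap\{\pm\log s\ge\delta/2,\ \pm\log t\ge\delta/2\}.$$

For small $\delta$, the bound $\|H-H_0\|\le c\delta$ implies $e^{\pm\delta}H\in A_\pm$. By Chebyshev's inequality this bound has probability at least $1-C/(n\delta^2)$, which is at least $1/2$ when $\lambda_0$ is small.

The law $\mu_\pm$ of $e^{\pm\delta}H$ satisfies

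$$\operatorname{KL}(\mu_\pm\|\mu)=n(e^{\pm\delta}-1\mp\delta)\le n\delta^2.$$

The data-processing inequality gives $\operatorname{KL}(\mu_\pm\|\mu)\ge\frac12\log(1/\mu(A_\pm))-\log2$. Hence $\mu(A_\pm)\ge\frac14e^{-2n\delta^2}$. Set

$$\nu_\to=\tfrac12\mu_\to+\tfrac14\mu(\cdot\mid A_+)+\tfrac14\mu(\cdot\mid A_-),$$

and define $\nu_\leftarrow$ with $\mu_\leftarrow$ in place of $\mu_\to$. The spread condition holds by construction.

The density of $\nu_\to$ with respect to the product law $\mu_\to$ lies between $1/2$ and $2e^{2n\delta^2}$. So $\nu_\to$ dominates the product of its two module marginals, multiplied by $\frac18e^{-4n\delta^2}\ge\lambda$. The same holds for $\nu_\leftarrow$.

In both cases the two laws satisfy Assumption 2 with opposite directions, $\operatorname{TV}(\nu_\to,\nu_\leftarrow)\le\varepsilon$, and $n\ge c\log(2/\lambda)/\delta^2$.

**Many pairs.** Take $m=\lfloor p/2\rfloor$ independent pairs, adding an isolated variable of unit variance if $p$ is odd. Give each pair the law $\nu_\to$ or $\nu_\leftarrow$ by an independent fair coin. Every resulting system satisfies Assumption 2, and a causal order reveals all the coins.

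For one pair, the two laws of $d$ domains share mass at least $(1-\varepsilon)^d$. The posterior factorizes over pairs. So any method succeeds with probability at most

$$\big(1-\tfrac12(1-\varepsilon)^d\big)^m\le\exp\big(-\tfrac m2(1-\varepsilon)^d\big).$$

Success with probability $1-\rho$ therefore forces $(1-\varepsilon)^d\le4\rho/m\le12\rho/p$. Since $p/\rho\ge20$, and $\varepsilon\le1/2$ for small $\delta_0$,

$$d\ge\frac{\log(p/(12\rho))}{2\varepsilon}\ge c\,e^{cn}\log(p/\rho).$$

Substituting the bound on $n$, and decreasing $c$ and $\delta_0$, proves the theorem. ∎
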